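# Exponentiated gradient algorithms for large margin problems: Convergence faster than 1/T from learning rates alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exponentiated gradient (EG) algorithm for convex quadratic programs over a product of simplices, the dual form of large-margin structured classification. Bartlett, Collins, McAllester and Taskar proved that its error after $T$ updates is $O(1/T)$. We show that the same algorithm has error $O(T^{-p})$, for any $p<4/3$, when its constant learning rate is replaced by a suitable sequence of positive rates fixed in advance. The bound holds for the duality gap, is polylogarithmic in the number of labels, and does not depend on the linear term of the objective. The exponent can exceed $\log_2(1+\sqrt2)\approx1.2716$, the best that predetermined rates give to gradient descent on general smooth convex functions. A second schedule attains the exponent $\log_2(1+\sqrt2)$ with a small explicit constant, and improves the original bound for every $T\ge2$.

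## 1 Introduction

Large-margin training with structured labels, such as tag sequences or parse trees, leads to a quadratic program (QP) whose variables form one probability distribution for each training example [15]. These distributions range over exponentially many labels. Bartlett, Collins, McAllester and Taskar [3] showed that EG updates keep them in Gibbs form, so that an update costs one marginal computation per example. Their Theorem 1 bounds the error after $T$ updates by $O(1/T)$. Collins et al. [5] refined the analysis, and the same rate follows from the theory of relative smoothness [4]. We know of no faster published worst-case rate for EG on these QPs. Section 3.3 shows that no constant learning rate gives one.

We prove two results, both for the unchanged update. The first is a schedule of learning rates with error $O(T^{-p})$, for any chosen $p<4/3$. It uses no momentum, line search or randomization. The second is a simpler schedule with error $O(T^{-\log_2(1+\sqrt2)})$, stated in terms of the same comparison vector and KL-divergence as the bound of [3].

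The second schedule is a variant of the silver schedule of Altschuler and Parrilo [2]. Its proof is an entropic version of the concatenation arguments in [2, 6, 19]. The link with gradient descent is due to Hirai and Sakabe [7, 14]: when the QP has no linear term, EG is gradient descent on a log-partition function. For general smooth convex functions, predetermined rates cannot beat the silver exponent [8, 16]. Our first result passes that exponent by using the slow variation of the covariance of a Gibbs distribution.

The first schedule descends from Chebyshev learning rates for linear systems [17] and their stable orderings [11]. Agarwal, Goel and Zhang [1] bound the partial products of such schedules and deduce stability under additive noise. Such schedules have also been applied to nonconvex gradient descent [12]. Here we need stability under time-varying multiplicative changes in curvature. We obtain it by using slightly shorter steps in bit-reversed order. As in [3], progress is measured by the variance of the gradient.

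Algorithms that change the update can be faster. Zhang, Saha and Vishwanathan [18] obtain $O(1/T^2)$ by coupling several sequences of iterates. Better exponents are known for related problems when only matrix-vector products are counted [9, 13]. We do not match those rates: our subject is the EG algorithm itself. Whether $4/3$ is its best exponent remains open.

## 2 The Setting

Let $\Delta$ be the set of vectors $\alpha=(\alpha_1,\dots,\alpha_n)$ in which each $\alpha_i$ is a probability vector of length $m_i$. We minimize
$$Q(\alpha)=b'\alpha+\tfrac12\alpha'A\alpha$$
over $\Delta$, where $A\ne0$ is positive semidefinite with largest eigenvalue $\lambda$. Write $A=\Phi'\Phi$, with columns $\Phi_{ij}$, and put $\langle u,v\rangle_A=u'Av$. Let $R>0$ be an upper bound on all the distances $\|\Phi_{ij}-\Phi_{il}\|$.

Let $D(u,v)=\sum_{i,j}u_{ij}\log(u_{ij}/v_{ij})$ and $L=\min\{\lambda/2,\ nR^2/4\}$. Then
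$$\|u-v\|_A^2\le2L\,D(u,v)\qquad(u,v\in\Delta).\tag{1}$$
To see this, put $d_i=\frac12\|u_i-v_i\|_1$. Pinsker's inequality gives $D(u,v)\ge2\sum_id_i^2$. The left side of (1) is at most $2\lambda\sum_id_i^2$, and also at most $(R\sum_id_i)^2$.

The primal objective is
$$F(w)=\tfrac12\|w\|^2+\sum_i\max_j\bigl(-b_{ij}-\langle\Phi_{ij},w\rangle\bigr),$$
and $F(w)+Q(\alpha)\ge0$ for all $w$ and $\alpha\in\Delta$. Hence the duality gap
$$\operatorname{gap}(\alpha,\hat\alpha)=Q(\alpha)+F(\Phi\hat\alpha)=\max_{v\in\Delta}\Bigl(Q(\alpha)-Q(v)+\tfrac12\|v-\hat\alpha\|_A^2\Bigr)\tag{2}$$
bounds both $Q(\alpha)-\min Q$ and $F(\Phi\hat\alpha)-\min F$.

## 3 EG updates with scheduled learning rates

### 3.1 The updates and the schedules

From a point $\alpha^1\in\Delta$ with positive coordinates, EG computes
$$\alpha^{t+1}_{ij}=\frac{\alpha^t_{ij}\exp(-\eta_t\nabla Q(\alpha^t)_{ij})}{\sum_l\alpha^t_{il}\exp(-\eta_t\nabla Q(\alpha^t)_{il})},\qquad t=1,\dots,T.$$
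We call this a *run*. It has *total rate* $S=\sum_t\eta_t$, *average* $\hat\alpha=S^{-1}\sum_t\eta_t\alpha^t$ and *endpoint* $\alpha^{T+1}$.

Fix $p\in[8/7,4/3)$ and put $s=5-4/p\in[3/2,2)$. For a positive integer $t$ with binary expansion $\sum_{i\ge0}d_i2^i$, let $\psi_t=\sum_id_i2^{-i-1}$. This is the van der Corput sequence $\frac12,\frac14,\frac34,\frac18,\dots$.

For a power of two $k\ge2$, the *block of order $k$* is the list of rates
$$\eta_t=(\gamma/\psi_t)^s,\qquad t=1,\dots,k-1.$$
The constant $\gamma\in(0,\frac12]$ depends only on $p$ and is fixed in Appendix A. The numbers $\psi_1,\dots,\psi_{k-1}$ are a permutation of $1/k,\dots,(k-1)/k$. So the total rate $S_k$ of the block satisfies
$$(\gamma k)^s\le S_k\le3(\gamma k)^s.\tag{3}$$
Figure 1 defines the two schedules. There $k_0$ is a sufficiently large power of two depending only on $p$, and $\rho=1+\sqrt2$.

> **Schedule I** (inputs $p$, $H$, $nR^2$, $T$)
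> - Begin with $\lceil Hk_0^7\rceil$ rates equal to 1.
> - For $k=k_0,2k_0,4k_0,\dots$, append *stage $k$*, which consists of $N_k=\lceil1000Hk^4/S_k\rceil$ copies of the block of order $k$.
> - Keep the first $T$ rates. If the last block is incomplete, replace its rates by 1.
> - Divide every rate by $nR^2$.
>
> **Schedule II** (inputs $L$, $T$)
> - Let $\sigma_0=(1/L)$ and $\sigma_{j+1}=(\sigma_j,\ (\sqrt2-1)\rho^j/L,\ \sigma_j)$.
> - Use the longest $\sigma_j$ with at most $T$ entries, and then the rate $1/L$.

**Fig. 1.** Two schedules of learning rates for the EG algorithm.

### 3.2 Convergence of the scheduled algorithm

**Theorem 1.** *Let $8/7\le p<4/3$ and $H\ge1$, and suppose that $\alpha^1_{ij}\ge e^{-H}$ for all $i,j$. For every $T\ge1$, EG with Schedule I satisfies*
$$Q(\alpha^{T+1})-\min_\Delta Q\ \le\ \operatorname{gap}(\alpha^{T+1},\hat\alpha)\ \le\ C_p\,n^2R^2\left(\frac HT\right)^p,$$
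*where $C_p$ depends only on $p$.*

For the uniform starting point one can take $H=\max\{1,\log\max_im_i\}$.

**Theorem 2.** *For every $T\ge1$ and $u\in\Delta$, EG with Schedule II satisfies*
$$Q(\alpha^{T+1})-Q(u)+\tfrac12\|u-\hat\alpha\|_A^2\le\frac{6L\,D(u,\alpha^1)}{T^{\log_2(1+\sqrt2)}}.$$

The bound of [3] on $Q(\alpha^{T+1})-Q(u)$ is $2.5(B+\lambda)D(u,\alpha^1)/T$ plus a nonnegative term, where $B$ bounds the range of the gradient. Since $6L\le3\lambda$, Theorem 2 improves it for every $T\ge2$. Theorem 1 reaches larger exponents, but its constant is large and we have not optimized it.

Both proofs begin with an identity, which holds because $\nabla Q$ is affine. For a run from $\alpha^1$ with endpoint $q$, define the *defect*
$$e=\tfrac S2\|q-\hat\alpha\|_A^2-D(q,\alpha^1).$$

**Lemma 1.** *For every run and every $v\in\Delta$,*
$$S\Bigl(Q(q)-Q(v)+\tfrac12\|v-\hat\alpha\|_A^2\Bigr)=D(v,\alpha^1)-D(v,q)+e.$$

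*Proof.* Up to an additive constant on each simplex, $\log\alpha^1-\log q=S\nabla Q(\hat\alpha)$. Therefore
$$D(v,\alpha^1)-D(v,q)=D(q,\alpha^1)+S\langle q-v,\nabla Q(\hat\alpha)\rangle.$$
Expanding $Q(q)$ and $Q(v)$ about $\hat\alpha$ gives the claim. ∎

Borrowing a term from [19], call a list of rates *primitive* if every run with these rates satisfies
$$D(\hat\alpha,q)\le S\bigl(Q(\hat\alpha)-Q(q)\bigr).$$

**Lemma 2.**

*(a) A run with primitive rates has $e\le0$ and $Q(q)\le Q(\alpha^1)$.*

*(b) A single rate $\eta\le1/L$ is primitive.*

*(c) If $\sigma$ is primitive with total $S$, then $(\sigma,(\sqrt2-1)S,\sigma)$ is primitive.*

*Proof.* Lemma 1 with $v=\hat\alpha$ reads
$$e+D(\hat\alpha,\alpha^1)=D(\hat\alpha,q)-S\bigl(Q(\hat\alpha)-Q(q)\bigr).$$
So primitive rates have $e\le0$. Taking $v=\alpha^1$ in Lemma 1 completes (a). For a single step $\hat\alpha=\alpha^1$, and (1) gives $e\le0$. The same display then proves (b).

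For (c), rescale $Q$ and the rates so that $S=1$, and put $\eta=\sqrt2-1$. Let the two copies of $\sigma$ have averages $\mu_1,\mu_2$ and endpoints $q_1,q$. The whole run has total rate $\rho$ and average $\hat\alpha=(\mu_1+\eta q_1+\mu_2)/\rho$. Write
$$x=\mu_1-q,\quad y=q_1-q,\quad z=\mu_2-q,\quad\ell(\cdot)=\langle\nabla Q(q),\cdot\rangle.$$
Also put $d=D(q_1,q)$ and $\theta=\log q_1-\log q$. On differences of points of $\Delta$, we have $\langle\cdot,\theta\rangle=\sqrt2\,\ell(\cdot)+\langle\cdot,\eta y+z\rangle_A$. Moreover,
$$D(v,q)=D(v,q_1)+d+\langle v-q_1,\theta\rangle.\tag{4}$$

Let $Z=Q(\mu_2)-Q(q)=\ell(z)+\frac12\|z\|_A^2$. Primitivity gives $0\le D(\mu_2,q)\le Z$. Hence (4) with $v=\mu_2$ implies $d\le X$, where
$$X=2Z+\langle y-z,\theta\rangle=\sqrt2\,\ell(y)+\eta\|y\|_A^2+(2-\sqrt2)\bigl(\ell(z)+\langle y,z\rangle_A\bigr).$$
Next, convexity of $D$, primitivity, and (4) with $v=\mu_1$ give
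$$\rho D(\hat\alpha,q)\le D(\mu_1,q)+\eta d+D(\mu_2,q)\le Q(\mu_1)-Q(q_1)+Z+\langle x-y,\theta\rangle+\sqrt2\,d.$$
Subtract the last expression from
$$\rho^2\bigl(Q(\hat\alpha)-Q(q)\bigr)=\rho\,\ell(x+\eta y+z)+\tfrac12\|x+\eta y+z\|_A^2.$$
The terms in $x$ cancel. Since $\rho\eta=1$, what remains is
$$\sqrt2\rho\,\ell(y)+\|y\|_A^2+\sqrt2\bigl(\ell(z)+\langle y,z\rangle_A\bigr)-\sqrt2\,d=\rho X-\sqrt2\,d\ge0.\qquad∎$$

Now split a run into consecutive pieces with total rates $S^{(r)}$, endpoints $q^{(r)}$ and defects summing to $E$. Let $\beta$ and $\hat\alpha$ be the total rate and average of the whole run. Summing Lemma 1 and using convexity of the squared seminorm gives
$$\sum_rS^{(r)}Q(q^{(r)})+\beta\Bigl(\tfrac12\|v-\hat\alpha\|_A^2-Q(v)\Bigr)\le D(v,\alpha^1)+E.\tag{5}$$

*Proof (of Theorem 2).* The list $\sigma_j$ is primitive, has $2^{j+1}-1$ entries, and has total $\rho^j/L$. Take it and the remaining single steps as the pieces. By Lemma 2, $E\le0$ and $Q(q^{(r)})\ge Q(\alpha^{T+1})$ for every $r$. Maximality of $j$ gives $2^j>T/4$, so $\beta\ge T^{\log_2\rho}/(\rho^2L)$. Apply (5) and $\rho^2<6$. ∎

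**Normalization.** For Theorem 1, divide $Q$ by $nR^2$ and multiply the rates by $nR^2$, so that $R=n^{-1/2}$. Let $u$ minimize $Q$, and make the replacements
$$b_{ij}\leftarrow\nabla Q(u)_{ij}-\min_l\nabla Q(u)_{il},\qquad\Phi_{ij}\leftarrow\Phi_{ij}-\sum_lu_{il}\Phi_{il}.$$
By optimality of $u$, the new objective equals $Q-Q(u)$ on $\Delta$. Its gradient changes by a constant on each simplex. The replacements therefore affect neither the iterates nor the gap (2), and we may assume
$$b\ge0,\quad\min_jb_{ij}=0,\quad Q(u)=0,\quad\Phi u=0,\quad\|\Phi_{ij}\|\le n^{-1/2},\quad\|\Phi_{ij}-\Phi_{il}\|\le n^{-1/2}.\tag{6}$$
From here on, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on $p$, and may change from line to line. They do not depend on the choice of $k_0$.

Put $\nu=1-s/2>0$. In stage $k$, call the coordinate $(i,j)$ *active* if $b_{ij}\le k^{\nu-2}$. With $g=\nabla Q(\alpha)$, define
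$$\operatorname{var}_k(\alpha)=\sum_i\ \sum_{\substack{j<l\\ \text{both active}}}\alpha_{ij}\alpha_{il}(g_{ij}-g_{il})^2,\qquad V_k(\alpha)=Q(\alpha)+S_k\operatorname{var}_k(\alpha).$$
The central step is that a block decreases $V_k$, up to an error of size $n\epsilon_k$, where $\epsilon_k=e^{-Hk}$.

**Lemma 3.** *Assume (6), and let $k\ge k_0$. Suppose a run starts with all coordinates at least $e^{-H}$, has total rate $\beta\ge Hk^4$, and has average $\hat\alpha$ and endpoint $q$ with*
$$\|\Phi\hat\alpha\|^2\le4n/k^4,\qquad V_k(q)\le2n/k^4.$$
*Apply one block of order $k$ from $q$, with average $\mu$ and endpoint $q^+$. Then*
$$V_k(q^+)\le V_k(q)-cS_k\operatorname{var}_k(q)+n\epsilon_k,\qquad\|q^+-\mu\|_A^2\le CS_k\operatorname{var}_k(q)+n\epsilon_k.$$

Appendices A–C prove this lemma.

*Proof (of Theorem 1).* Use the blocks and the single steps of rate 1 as the pieces in (5). The single steps are primitive because $L\le1/4$. Also $D(v,\alpha^1)\le nH$ for every $v$. We show by induction that, at the start of stage $k$,
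$$\beta\ge Hk^4,\qquad V_k\le n/k^4,\qquad E\le n-2n/k.\tag{7}$$

After the initial steps, $E\le0$, and Lemma 2 and (5) give $Q\le n/k_0^7$. Active coordinates have $b_{ij}\le1$, so (6) gives
$$\operatorname{var}_k(\alpha)\le2b'\alpha+2\|\Phi\alpha\|^2\le4Q(\alpha).$$
Thus $V_{k_0}\le13k_0^2Q$, and (7) holds for $k=k_0$.

Assume (7) for $k$. Write $S=S_k$ and $N=N_k$. Let $q_0$ be the starting point of the stage and $q_1,\dots,q_N$ the endpoints of its blocks. For large $k_0$ we have $N\epsilon_k\le1/(1000k^4)$, uniformly in $H\ge1$. Suppose Lemma 3 applies to the first $r\ge0$ blocks. Then
$$V_k(q_r)+cS\sum_{i<r}\operatorname{var}_k(q_i)\le2n/k^4.\tag{8}$$
By (8) and the second inequality of the lemma, these blocks have total defect at most $CSn/k^4\le n/k$. Hence $E\le n-n/k$, and the right side of (5) is at most $2nH$. Taking $v=u$ there gives $\|\Phi\hat\alpha\|^2\le4nH/\beta\le4n/k^4$. So the lemma applies to the next block, and therefore to the whole stage.

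Inequality (5) also gives $S\sum_{r=1}^NQ(q_r)\le2nH$. Together with (8), this yields
$$\sum_{r=0}^{N-1}V_k(q_r)\le\frac{2nH}S+\frac{Cn}{k^4}\le\frac{3nH}S.$$
Since $V_k$ increases by at most $n\epsilon_k$ per block,
$$V_k(q_N)\le\frac{3nH}{NS}+Nn\epsilon_k\le\frac{4n}{1000k^4}.$$
The active set can only shrink when $k$ doubles, and $S_{2k}\le12S_k$ by (3). Thus $V_{2k}(q_N)\le12V_k(q_N)\le n/(2k)^4$. Also $\beta\ge1000Hk^4$. This proves (7) for $2k$.

Suppose the last block completed by time $T$ belongs to stage $k$. The final single steps increase neither $Q$ nor $E$, so $Q(\alpha^{T+1})\le2n/k^4$. By (5) and $Q\ge0$,
$$\tfrac12\|v-\hat\alpha\|_A^2-Q(v)\le2n/k^4\qquad\text{for all }v\in\Delta.$$
So the gap is at most $4n/k^4$. Stage $k$ has at most $CHk^{5-s}=CHk^{4/p}$ steps. Summing over the initial steps and the stages up to $2k$ gives $T\le C'Hk^{4/p}$, where $C'$ depends only on $p$ and $k_0$. Hence the gap is at most $C_pn(H/T)^p$.

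If no block is completed, all rates equal 1 and $T\le C'H$. Then Lemma 2 and (5) bound the gap by $nH/T\le C_pn(H/T)^p$. Undoing the scaling multiplies these bounds by $nR^2$. ∎

### 3.3 Constant learning rates

The improvement cannot come from a sharper analysis of a constant rate.

**Proposition 1.** *For every $T\ge1$ and constant rate $\eta>0$, there is a QP with $n=1$, $m_1=2$ and $R=1$ on which EG from the uniform point has error at least $1/(128T)$.*

*Proof.* Write $\alpha=(1-a,a)$. Each update subtracts $\eta\,dQ/da$ from $\log\frac a{1-a}$.

If $\eta<9$, take $Q=(a+a^2/2)/(18T)$. The log-odds fall by at most 1 in total, so the final error is at least $1/(18(1+e)T)$.

If $\eta\ge9$, continuity gives $a_1\in[3/4,1)$ with $\log\frac{a_1}{1-a_1}=\frac\eta2(a_1-\frac12)$. Take $Q=\frac12(a-a^*)^2$, where $a^*$ is the midpoint of $\frac12$ and $a_1$. The iterates alternate between $\frac12$ and $a_1$, and both have error at least $1/128$. ∎

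## 4 Scheduled updates for structured objects

In the problem of [3, 15], the index $j$ ranges over the labels $y$ of example $(x_i,y_i)$. Let $\Psi$ be the feature map, $\operatorname{loss}_i(y)$ the loss, and $\kappa$ the slack penalty. The dual is our QP with
$$\Phi_{iy}=\kappa\bigl(\Psi(x_i,y_i)-\Psi(x_i,y)\bigr),\qquad b_{iy}=-\kappa\operatorname{loss}_i(y).$$
Start from the uniform point. Let $\beta$ and $\hat\alpha$ be the total rate and average of the first $t$ updates, and put $\hat w=\Phi\hat\alpha$. Then
$$\alpha^{t+1}_{iy}\propto\exp\Bigl(\kappa\beta\bigl(\operatorname{loss}_i(y)+\langle\Psi(x_i,y),\hat w\rangle\bigr)\Bigr).$$
When the loss and features are sums over parts, this is a Gibbs distribution of the kind used in [3]. The implementations given there for Markov random fields and weighted context-free grammars therefore apply at the same cost per update. Dividing the gap in Theorem 1 by $n\kappa$ gives the following.

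**Corollary 1.** *Suppose each example has at most $e^H$ labels, where $H\ge1$, and its feature vectors have diameter at most $R_0$. Fix $8/7\le p<4/3$, and let $0<\epsilon\le n\kappa R_0^2$. With Schedule I, the vector $\hat w$ minimizes the regularized average hinge loss $F/(n\kappa)$ to within $\epsilon$ after*
$$O\Bigl(H\,(n\kappa R_0^2/\epsilon)^{1/p}\Bigr)$$
*marginal computations per example.*

The exponent of $1/\epsilon$ can thus be taken arbitrarily close to $3/4$. In [3, 5] it is 1, for the dual error.

## A Partial products of a block

Let $\omega_t$ be the largest power of two dividing $t$. Then $1/(2\omega_t)\le\psi_t<1/\omega_t$, so the rates of a block satisfy $\eta_t\le\omega_t^s$. For $0\le r<t\le k$, define
$$P_{r,t}(x)=\prod_{r<i<t}(1-\eta_ix),\qquad W(r,t)=\max_{r<i<t}\omega_i,\qquad K(r,t)=\frac1{(t-r)^s}+\frac{W(r,t)^s}{(t-r)^{2s}}.$$
An empty maximum is zero.

**Lemma 4.** *There is $\gamma\in(0,\frac12]$, depending only on $s$, such that for all $k$ and all $x\in[0,1]$:*

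*(a) $x|P_{r,t}(x)|\le CK(r,t)$.*

*(b) $|P_{r,t}(x)|\le C$ if $r=0$ or $t=k$.*

*(c) $1-P_{0,k}(x)^2\ge c\min\{1,S_kx\}$.*

*Proof.* Let $I$ be an interval of $\ell\ge1$ positive integers. We first show that
$$\bigl|\#\{t\in I:\psi_t<a\}-\ell a\bigr|\le C\log(2+\ell a)\qquad(0<a\le1).\tag{9}$$
Membership of $\psi_t$ in a half-open dyadic interval of length $2^{-j}$ is equivalent to one congruence for $t$ modulo $2^j$. The count for such an interval is therefore within 1 of $\ell2^{-j}$. Choose $2^{-j}\in[1/\ell,2/\ell)$. Then $[0,a)$ is a disjoint union of $O(\log(2+\ell a))$ dyadic intervals and a subset of one dyadic interval of length $2^{-j}$. This proves (9).

Let $f(y)=\log|1-y^{-s}|$, which is integrable on $(0,\infty)$. Since $s<2$, we have $f(y)<\log|1-y^{-2}|$ for $y\ne1$. The latter function has integral zero, because its antiderivative
$$(y-1)\log|y-1|+(y+1)\log(y+1)-2y\log y$$
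tends to zero at both ends. Hence $\int_0^\infty f<0$. Choose $M\ge2$ so large that
$$f_1(y)=\max\{f(y),-M\}\,\mathbf1[y<M]$$
has integral $-2c_0<0$. Note that $f\le f_1$.

Let $0<\phi\le1/M$ and $z=\ell\phi$. Exactly one $t^*\in I$ maximizes $\omega_t$; call the maximum $W$. Every other $t\in I$ has $\omega_t\le|t-t^*|<\ell$, and hence
$$f(\psi_t/\phi)\le U:=\log(1+(2z)^s).$$
The function $f_2=\min\{f_1,U\}$ has total variation at most $U+2M$ and vanishes on $[M,\infty)$. Integrating by parts, as in Koksma's inequality [10], and using (9),
$$\sum_{t\in I}f_2(\psi_t/\phi)-z\int_0^\infty f_2=-\int_{(0,M]}\bigl(\#\{t\in I:\psi_t<y\phi\}-zy\bigr)\,df_2(y)\le C\log^2(2+z).$$
Since $f_2\ge-M$, it follows that
$$\sum_{t\ne t^*}f(\psi_t/\phi)\le-2c_0z+C\log^2(2+z)+M\le-c_0z+C.$$
Restoring the factor at $t^*$ gives
$$\prod_{t\in I}\bigl|1-(\phi/\psi_t)^s\bigr|\le C\bigl(1+(W\phi)^s\bigr)e^{-c_0\ell\phi}.\tag{10}$$
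The constants in (10) do not involve $\gamma$.

Now take $\gamma\le1/M$ and $\phi=\gamma x^{1/s}$, so that $\eta_tx=(\phi/\psi_t)^s$. For (c), put $y=k\phi$. Then
$$P_{0,k}(x)=\prod_{i=1}^{k-1}\bigl(1-(y/i)^s\bigr),\qquad y^s\ge S_kx/3.$$
If $y\le1$, the product lies in $[0,1-y^s]$. By (10), its absolute value is at most $\frac12$ when $y\ge y_0$, for some $y_0\ge1$ depending only on $s$. Fix $\gamma=\min\{1/M,\ 1/(10y_0)\}$. For $1\le y\le y_0$, Euler's sine product gives
$$|P_{0,k}(x)|\le\prod_{i=1}^{k-1}\Bigl|1-\frac{y^2}{i^2}\Bigr|=\frac{|\sin\pi y|}{\pi y}\prod_{i\ge k}\Bigl(1-\frac{y^2}{i^2}\Bigr)^{-1}\le\frac{e^{4y\phi}}\pi\le\frac12.$$
This proves (c).

For (a) and (b), empty products are trivial. Otherwise apply (10) with $\ell=t-r-1\ge(t-r)/2$, and use $\phi^ae^{-c_0\ell\phi}\le C\ell^{-a}$ for $a=s$ and $a=2s$. This gives (a). It also gives (b), since $W(r,t)\le t-r$ when $r=0$ or $t=k$. ∎

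## B Stability under changing curvature

Write $k=2^h$ and $S=S_k$. A long step can greatly magnify a perturbation. The next lemma supplies weights that allow for this and remain bounded on average.

**Lemma 5.** *There are numbers $a_1,\dots,a_k\ge1$, with $a_k\le2$, such that*
$$\sum_{t=1}^{k-1}\omega_t^sa_t\le4k^s,\qquad\sum_{r=1}^{t-1}K(r,t)\,\omega_r^sa_r\le Ch^3a_t\quad(1\le t\le k).$$

*Proof.* Put $\omega_0=k$ and $a_0=1$. For $1\le t\le k$, call $t'=t-\omega_t$ the parent of $t$, and define
$$a_t=a_{t'}\Bigl(1+\frac{(\omega_{t'}/\omega_t)^s}{5h}\Bigr).$$
Then $a_k\le2$, $a_t\ge a_{t'}$, and
$$a_{t'}(\omega_{t'}/\omega_t)^s\le5h\,a_t.\tag{11}$$

Let $d_t=\omega_t^sa_t$. In the resulting tree on $\{0,\dots,k-1\}$, the children of $r$ are the points $r+2^j$ with $2^j<\omega_r$, and the subtree of $r$ is $[r,r+\omega_r)$. The children have total $d$-weight at most
$$d_r\Bigl(\frac1{2^s-1}+\frac15\Bigr)\le\frac34d_r.$$
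So the subtree has weight at most $4d_r$. The case $r=0$ is the first claim.

If $2^j<\omega_t$, the interval $[t-2^j,t)$ is the subtree of $t-2^j$. On the path from $t'$ down to $t-2^j$, the ratio of successive values of $\omega$ is $2\omega_{t'}/\omega_t$ on the first edge and 2 on the others. Hence $a_{t-2^j}\le4\bigl(1+\frac4{5h}\bigr)^ha_t$, and
$$\sum_{t-2^j\le r<t}d_r\le C2^{sj}a_t.\tag{12}$$

Fix $t$, with chain of ancestors $0=t_0<t_1<\dots<t_m=t$, where $m\le h$. For $r\in[t_{i-1},t_i)$ we have $W(r,t)\le\omega_{t_i}$. Divide these $r$ into groups of two kinds.

*The group with $t_i-r>\omega_{t_i}/2$.* It lies in the subtree of $t_{i-1}$, and $K(r,t)\le C\omega_{t_i}^{-s}$ on it. By (11), it contributes at most $Ch\,a_{t_i}$ to $\sum_rK(r,t)d_r$.

*The groups with $2^{j-1}<t_i-r\le2^j$, where $2^j<\omega_{t_i}$.* By (12), such a group has weight at most $C2^{sj}a_{t_i}$. If $i=m$, then $W(r,t)\le t-r$, so $K(r,t)\le C2^{-sj}$ and the group contributes at most $Ca_t$. If $i<m$, then $t-r\ge\max\{2^{j-1},\omega_{t_{i+1}}\}$, so
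$$K(r,t)\le C2^{-sj}(\omega_{t_i}/\omega_{t_{i+1}})^s.$$
By (11), the group then contributes at most $Ch\,a_{t_{i+1}}$.

There are at most $h(h+1)$ groups in all, and each contributes at most $Ch\,a_t$. ∎

**Lemma 6.** *There is $c_1\in(0,1]$, depending only on $s$, for which the following holds with $\delta=c_1/h^3$. Let $G$ be symmetric with $0\preceq G\preceq I$, let $\xi$ be a vector, and let $E_1,\dots,E_{k-1}$ be matrices of operator norm at most $\delta$. Define*
$$y_1=0,\qquad\xi_t=\xi-Gy_t,\qquad y_{t+1}=y_t+\eta_t(I+E_t)\xi_t.$$
*Then*
$$\|G^{1/2}y_k\|+\frac1S\sum_{t<k}\eta_t\|G^{1/2}y_t\|\le C\sqrt S\,\|\xi\|,\tag{13}$$
$$-\langle\xi,y_k\rangle+\tfrac12\langle y_k,Gy_k\rangle+(1+\delta)S\|\xi_k\|^2\le(1-c)S\|\xi\|^2.\tag{14}$$

*Proof.* Unrolling $\xi_{t+1}=(I-\eta_tG)\xi_t-\eta_tGE_t\xi_t$ gives
$$\xi_t=P_{0,t}(G)\xi-\sum_{r=1}^{t-1}\eta_rGP_{r,t}(G)E_r\xi_r.$$
Let $\Lambda=\max_t\|\xi_t\|/a_t$. Lemmas 4 and 5 give $\Lambda\le C\|\xi\|+Cc_1\Lambda$. For small $c_1$, therefore, $\|\xi_t\|\le Ca_t\|\xi\|$. Since $\sum_{t<k}\eta_ta_t\le CS$, we obtain
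$$\|y_t\|\le CS\|\xi\|,\qquad\|Gy_t\|\le Ca_t\|\xi\|.$$
Now $\|G^{1/2}y_t\|^2\le\|y_t\|\,\|Gy_t\|$ and $a_t\ge1$, so $\|G^{1/2}y_t\|\le C\sqrt S\,a_t\|\xi\|$. This proves (13).

Let $y^\circ$ be the value of $y_k$ when all $E_t$ vanish. Then
$$y_k-y^\circ=\sum_{r=1}^{k-1}\eta_rP_{r,k}(G)E_r\xi_r.$$
Lemmas 4 and 5 give $\|y_k-y^\circ\|\le Cc_1S\|\xi\|$ and $\|G(y_k-y^\circ)\|\le Cc_1\|\xi\|$. So the left side of (14) is within $Cc_1S\|\xi\|^2$ of
$$-\langle\xi,y^\circ\rangle+\tfrac12\langle y^\circ,Gy^\circ\rangle+S\|\xi-Gy^\circ\|^2.$$
On an eigenspace of $G$ with eigenvalue $x>0$, we have $y^\circ=x^{-1}(1-P_{0,k}(x))\xi$. There the last expression is $\|\xi\|^2$ times
$$S-\bigl(1-P_{0,k}(x)^2\bigr)\Bigl(S+\frac1{2x}\Bigr).$$
By Lemma 4(c), this is at most $(1-c)S$. The case $x=0$ follows by continuity. Taking $c_1$ small enough proves (14). ∎

## C Proof of Lemma 3

Let $\pi$ be the starting point of the earlier run. Number the iterates of the block $\alpha^1=q,\dots,\alpha^k=q^+$, and put
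$$w^t=\Phi\alpha^t,\qquad x_t=w^t-w^1,\qquad g^t=\nabla Q(\alpha^t)=b+\Phi'w^t.$$
By (6), $\|w^t\|\le\sqrt n$. For $\tau\in[0,1]$, let $\alpha^{t,\tau}$ be the result of updating $\alpha^t$ with rate $\tau\eta_t$. Throughout, $k_0$ is taken sufficiently large.

**Inactive coordinates have negligible weight.** Each $\alpha^{t,\tau}_{ij}$ is proportional to $\pi_{ij}\exp(-\beta'b_{ij}-\langle\Phi_{ij},z\rangle)$, where $\beta'\ge\beta$ and $\|z\|\le\beta\|\Phi\hat\alpha\|+S\sqrt n$. Thus
$$|\langle\Phi_{ij},z\rangle|\le2\beta/k^2+S\le5\beta/k^2.$$
Every simplex has a coordinate with $b_{ij}=0$, so its normalizing constant is at least $\exp(-H-5\beta/k^2)$. Hence
$$\alpha^{t,\tau}_{ij}\le\pi_{ij}\exp\bigl(-\beta(b_{ij}-11/k^2)\bigr).$$
Inactive coordinates have $b_{ij}>k^{\nu-2}\ge22/k^2$. Using $(1+b_{ij})^2\le e^{2b_{ij}}$ and $\beta\ge Hk^4$, we get, for every $i$,
$$\sum_{j\text{ inactive}}\alpha^{t,\tau}_{ij}(1+b_{ij})^2\le\zeta:=e^{-Hk^2}.\tag{15}$$

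**The block follows a linear recursion.** For a triple $e=(i,j,l)$ with $j<l$, write
$$\alpha_e=\alpha_{ij}\alpha_{il},\qquad g_e=g_{ij}-g_{il},\qquad\Phi_e=\Phi_{ij}-\Phi_{il},\qquad\bar\alpha^t_e=\int_0^1\alpha^{t,\tau}_e\,d\tau.$$
Differentiating $\alpha^{t,\tau}$ in $\tau$ and integrating gives the exact identities
$$w^{t+1}-w^t=-\eta_t\sum_e\bar\alpha^t_e\,g^t_e\,\Phi_e,\qquad\langle g^1,\alpha^{t+1}-\alpha^t\rangle=-\eta_t\sum_e\bar\alpha^t_e\,g^t_e\,g^1_e.\tag{16}$$
Call $e$ active if both of its coordinates are active. We have $|g^t_e|\le(1+b_{ij})(1+b_{il})$. By (15), the other triples contribute at most $5\eta_t\sqrt n\,\zeta$ in norm to the first identity, and at most $5\eta_tn\zeta$ in absolute value to the second.

Index the following objects by the active triples. Let $J$ be the matrix with rows $\sqrt{\alpha^1_e}\,\Phi_e'$, and put
$$G=JJ',\qquad\xi=\bigl(\sqrt{\alpha^1_e}\,g^1_e\bigr)_e,\qquad I+E_t=\operatorname{diag}(\bar\alpha^t_e/\alpha^1_e).$$
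Then $\|\xi\|^2=\operatorname{var}_k(q)$. For every $\alpha\in\Delta$ and every $w$,
$$\sum_e\alpha_e\langle\Phi_e,w\rangle^2\le\sum_{i,j}\alpha_{ij}\langle\Phi_{ij},w\rangle^2\le\|w\|^2.$$
Hence $0\preceq G\preceq I$ and $0\preceq J'(I+E_t)J\preceq I$. Up to an error of norm at most $5\eta_t\sqrt n\,\zeta$, the first identity in (16) reads
$$x_{t+1}=x_t-\eta_tJ'(I+E_t)(\xi+Jx_t).$$

Define $y_t$ and $\xi_t$ by the recursion of Lemma 6, with these matrices $E_t$. Then $-J'y_t$ satisfies the recursion for $x_t$ without error. Since $\sum_{t<k}\log_2\omega_t<k$, we have $\prod_{t<k}(1+\eta_t)\le8^k$. Consequently
$$\|x_t+J'y_t\|\le5S\,8^k\sqrt n\,\zeta\le\sqrt n\,\epsilon_k^2\qquad(1\le t\le k).\tag{17}$$
This estimate does not require $E_t$ to be small.

**The curvature changes little.** We prove by induction on $t<k$ that
$$|\alpha^{t,\tau}_e/\alpha^1_e-1|\le\delta\qquad\text{for all active }e\text{ and all }\tau\in[0,1].\tag{18}$$
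This implies $\|E_t\|\le\delta$.

The vectors $y_1,\dots,y_t$ depend only on $E_1,\dots,E_{t-1}$. So we may apply (13) with the later matrices replaced by zero. The hypothesis on $V_k(q)$ gives $\|w^1\|^2\le4n/k^4$ and $S\|\xi\|^2\le2n/k^4$. With (17) and $\|J'y\|=\|G^{1/2}y\|$, this yields
$$\sum_{r\le t}\eta_r\|w^r\|\le CS\sqrt n/k^2.$$
It follows that $\alpha^{t,\tau}_{ij}\propto\alpha^1_{ij}e^{-\chi_{ij}}$, where $\chi_{ij}=S'b_{ij}+O(S/k^2)$ for some $S'\in[0,S]$. By (3), $Sk^{\nu-2}\le3k^{-\nu}$. Thus $\chi_{ij}\ge-Ck^{-\nu}$ for every coordinate, and $|\chi_{ij}|\le Ck^{-\nu}$ for active ones.

By (15), the active coordinates carry mass at least $1-\zeta$ in each simplex. Every normalizing constant is therefore $1+O(k^{-\nu})$, and so is every ratio in (18). Since $\delta=c_1/(\log_2k)^3$, the induction closes for $k\ge k_0$.

**The potential decreases.** We have
$$Q(q^+)-Q(q)=\langle g^1,\alpha^k-\alpha^1\rangle+\tfrac12\|x_k\|^2.$$
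Sum the second identity in (16), and replace $x_t$ by $-J'y_t$ using (17). Since $\|\xi\|$ and $\|x_t\|$ are $O(\sqrt n)$, this gives
$$Q(q^+)-Q(q)=-\langle\xi,y_k\rangle+\tfrac12\langle y_k,Gy_k\rangle+O(Sn\epsilon_k^2).$$
Similarly, (17) and (18) give
$$\operatorname{var}_k(q^+)\le(1+\delta)\|\xi+Jx_k\|^2\le(1+\delta)\|\xi_k\|^2+O(n\epsilon_k^2).$$
Combining these two estimates with (14), and using $CS\epsilon_k\le1$, proves the first inequality of the lemma.

Finally, (13) and (17) give
$$\|q^+-\mu\|_A\le\|x_k\|+\frac1S\sum_{t<k}\eta_t\|x_t\|\le C\sqrt S\,\|\xi\|+2\sqrt n\,\epsilon_k^2.$$
Squaring proves the second inequality. ∎
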